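\documentclass{article}

\usepackage[numbers, compress]{natbib}\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage, booktabs}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\F{\mathbb{F}}
\newcommand\ind{\mathbf{1}}
\newcommand\keys{\mathcal{K}}
\newcommand\reg{\operatorname{reg}}
\newcommand\probe{\mathsf{probe}}
\newcommand\avg{\mathsf{avg}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{Constant-Time Conditional Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The conditional probability of one label out of $k$ can be estimated by reduction to squared loss regression. Output codes amplify the regressor's regret by a factor of at most $4$ but call it $\Omega(k)$ times, while trees call it $O(\log k)$ times but amplify its regret by $\log^2 k$. Langford asked in 2010 whether logarithmic time is compatible with a constant factor. We show that the number of calls need not grow with $k$ at all. Our randomized reduction trains and predicts with $O(1)$ calls and $O(1)$ word operations, and its regret ratio $4+o(1)$ is asymptotically optimal even among reductions with unlimited time. Randomization is necessary, as deterministic training requires $\Omega(\log k)$ interactions with the regressor. We also give an oblivious reduction, which never consults the regressor during training, and which attains the ratio $4+o(1)$ with four calls in time $k^{o(1)}$.
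\end{abstract}

\section{Introduction}

A \textit{learning reduction} solves a complicated prediction problem by handing simpler problems to an existing learner (cf.\ \citet{beygelzimer2016reductions}). It is judged by its running time and by its \textit{regret ratio}, the factor by which the excess loss of that learner can be amplified. We study the reduction of \textit{conditional probability estimation} to regression. Given features $x$ and one label $y$ out of $k$, the task is to estimate the probability of $y$ given $x$. When $k$ is large, the cost is governed by the number of times the regressor has to be called.

Two classical constructions lie at opposite ends of an apparent tradeoff. The \textit{probabilistic error-correcting output code} (PECOC) of \citet{langford2005sensitive} has regret ratio at most $4$ and makes $\Omega(k)$ calls. The \textit{conditional probability tree} of \citet{beygelzimer2009cpt} makes $\log_2 k$ calls and has ratio $\log_2^2 k$. The same authors interpolate between the two with a $d$-ary tree, which makes $O(d\log_d k)$ calls and has ratio $4(1-1/d)^2\log_d^2 k$. This is the best published tradeoff that we know of, and it needs $k^{\Omega(1)}$ calls to keep the ratio bounded.

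For \textit{multiclass classification}, the error-correcting tournaments of \citet{beygelzimer2009ect} achieve logarithmic time together with a constant ratio. \citet{langford2010open} posed the corresponding question for probability estimation as an open problem. Logarithmic time is a natural target, since a classifier has to extract the $\log_2 k$ bits of its answer from the base learner. A probability estimator, however, receives the label as part of its input. This leaves room for a stronger question: does the work have to depend on $k$ at all?

We prove that it does not. Our first estimator (Algorithm \ref{alg:probe}) lets the regressor carry out the averaging in PECOC, and obtains ratio $16$ with a single call. This already answers Langford's question for randomized reductions. We then use it to compress the label set with a vanishing loss in the ratio (Algorithm \ref{alg:compress}). The result is a constant-time reduction with ratio $4+o(1)$ (Corollary \ref{cor:main}). We prove that the constant $4$ is optimal, and that constant time is impossible if either training is deterministic or the error is summed over all labels (Theorem \ref{thm:lower}). These reductions train some regression problems on the predictions for earlier ones, as tournaments do. Our last algorithm (Algorithm \ref{alg:modular}) dispenses with such feedback. It is slower, but it reaches the same ratio with four calls.

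\section{Preliminaries}

We follow the formulation of \citet{langford2010open}. Write $[n]:=\{0,\cdots,n-1\}$. Examples $(x,y)$ are drawn from a distribution $D$ over $\mathcal X\times[k]$, where $k\geq2$. We put $\ell:=\lceil\log_2k\rceil$ and regard labels as elements of $[2^\ell]$, the unused ones having probability zero. An \textit{oracle} is a function $B:\mathcal X\times\keys\to[0,1]$, where $\keys$ is a finite set of \textit{keys}. A key names a regression problem, and an evaluation of $B$ is a \textit{call}.

A reduction consists of a \textit{training map} $R$ and an \textit{estimator} $R^{-1}$. On input $(x,y)$, each of them may toss coins and call $B(x,\cdot)$. The training map emits a nonempty finite list of pairs $(c,z)\in\keys\times[0,1]$, and we refer to $z$ as the \textit{target}. Drawing $(x,y)$ from $D$ and a pair uniformly from the list gives a distribution $D'$ of regression examples $((x,c),z)$. All of our training maps emit exactly one pair. The estimator returns a real number. The two regrets are
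\begin{equation*}
\reg(D',B):=\E_{D'}\big(B(x,c)-\E[z\mid x,c]\big)^2,
\qquad
\reg(D,R^{-1}):=\E_{D}\big(R^{-1}(x,y)-D(y\mid x)\big)^2,
\end{equation*}
where the second expectation also includes the estimator's coins. The reduction has \textit{regret ratio} $C$ if $\reg(D,R^{-1})\leq C\reg(D',B)$ for every $D$ and every $B$. Langford's problem asks for a constant $C$ with $R$ and $R^{-1}$ running in time $O(\log k)$.

Both regrets are averages over $x$, so it suffices to compare them at each $x$. For the rest of the paper we fix $x$ and drop it from the notation. We write $p:=D(\cdot\mid x)$, $m(c):=\E[z\mid c]$, and $r:=\E(B(c)-m(c))^2$. The estimate is denoted by $\hat p(y)$. For a quantity $X$ depending on $y\sim p$ and on coins, we put $\|X\|:=(\E X^2)^{1/2}$. The goal then reads $\|\hat p-p\|^2\leq Cr$, and the norm weights each label by its probability.

Time is measured on a word RAM with words of $\Theta(\log k)$ bits. One step can perform an arithmetic or bitwise operation on words, draw a random word, or make a call. As in the works cited above, $x$ is passed to the oracle at no charge. Arithmetic, comparison and rounding on the oracle's values also take one step. We use the following hash family of \citet{dietzfelbinger1996}. If $\alpha$ and $\alpha'$ are independent and uniform in $[2^{i+j}]$, then
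\begin{equation}
\label{eq:hash}
h(y):=\left\lfloor \big((\alpha y+\alpha')\bmod 2^{i+j}\big)/2^{i}\right\rfloor
\end{equation}
maps $[2^i]$ to $[2^j]$, and its values at any two distinct points are independent and uniform. A \textit{sign hash} is $\sigma:=(-1)^h$ with $j=1$. It satisfies $\E\,\sigma(u)\sigma(v)=\ind(u=v)$.

\subsection{Staged reductions}

When $R$ calls the oracle, the distribution $D'$ depends on $B$. The usual requirement is that the regression problems be ordered so that each one is determined by the predictors for earlier ones (cf.\ \citet[Section 2.3]{beygelzimer2016reductions}).

\begin{definition}{\bf(Staged and oblivious reductions)}
A reduction has $S$ stages if every key can be assigned a stage in $\{1,\cdots,S\}$ with the following property. For every label $y$, key $c$ and measurable $Z\subseteq[0,1]$, the probability that input $y$ produces a pair in $\{c\}\times Z$ depends on $B$ only through keys of earlier stages than $c$. A reduction with one stage is called oblivious.
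\end{definition}

\begin{remark}
Some such condition is needed to make the problem meaningful. A single key $c$ with target $\ind(B(c)<1/2)$ would force $r\geq1/4$ on every oracle. In a staged reduction, setting $B(c)=m(c)$ one stage at a time gives an oracle with $r=0$. All reductions in this paper are staged, and our upper bounds hold for every oracle.
\end{remark}

\section{An optimal reduction}

We begin with an estimator that makes one call and has a suboptimal ratio. It is stated for a general family of quantities, because we will need it for cumulative probabilities as well. We then use it inside a compression step that brings the ratio down to the optimum.

\subsection{A general one-call estimator (ProbeAverage)}

Let $n$ be a power of two, and let $u_i,v_i:[2^\ell]\to[2^{\ell+1}]$ be fixed maps for $i\in[n]$. Suppose that we want to estimate
\begin{equation}
\label{eq:target}
f(y):=\sum_{i\in[n]}\ \sum_{y'}p(y')\,\ind\big(u_i(y')=v_i(y)\big).
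\end{equation}
For a uniform $i$ and a sign hash $\sigma$, we have
\begin{equation}
\label{eq:sketch}
\frac{f(y)}{n}=\E_{i,\sigma}\Big[\sigma(v_i(y))\sum_{y'}p(y')\,\sigma(u_i(y'))\Big].
\end{equation}
This is the identity behind PECOC, and behind the count sketch of \citet{charikar2002}. The inner sum can be learned by regression. The outer expectation is the expensive part. It cannot simply be sampled at test time, since the sampling error would remain even when $r=0$.

We sample it at training time instead. An example with label $y$ produces one random term of (\ref{eq:sketch}), which becomes the target for a key owned by $y$. Regret is measured from the conditional mean of the target, so the sampling noise contributes nothing to it. Moreover, this key occurs with probability proportional to $p(y)$, which is the weight that $y$ carries in the error. Training one predictor on the outputs of others is familiar from model compression (\citet{bucilua2006}). Algorithm \ref{alg:probe} gives the details.

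\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Training on label $y$:}
\STATE Draw a uniform $i\in[n]$, a sign hash $\sigma$ on $[2^{\ell+1}]$, and a fair coin
\IF{the coin is heads}
\STATE Emit key $(\probe,i,\sigma)$ with target $\frac12\big(1+\sigma(u_i(y))\big)$
\ELSE
\STATE Emit key $(\avg,y)$ with target $\frac12\big(1+\sigma(v_i(y))\,(2B(\probe,i,\sigma)-1)\big)$
\ENDIF
\STATE \textbf{Estimation at label $y$:} return $\hat f(y)=n\,(2B(\avg,y)-1)$
\end{algorithmic}
\caption{ProbeAverage}
\label{alg:probe}
\end{algorithm}

\begin{theorem}{\bf(Regret bound for ProbeAverage)}
\label{thm:probe}
ProbeAverage has two stages. For every $p$ and $B$, it satisfies $\|\hat f-f\|\leq4n\sqrt r$.
\end{theorem}

The proof is in Appendix \ref{app:probe}. Two special cases will be used. The first, which we call \textit{Mass}, takes $n=1$ and $u_0(y)=v_0(y)=y$, so that $f=p$. The second, which we call \textit{Cumulative}, takes $n=2^{\lceil\log_2\ell\rceil}$ and
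\begin{equation*}
u_i(y)=\lfloor y/2^i\rfloor,
\qquad
v_i(y)=\begin{cases}u_i(y)-1&\text{if }u_i(y)\text{ is odd},\\ 2^\ell&\text{otherwise}.\end{cases}
\end{equation*}
Here $u_i(y')=v_i(y)$ holds exactly when $y'<y$ and $i$ is the highest bit in which the two labels differ. Thus $f(y)$ equals $F(y):=\sum_{y'<y}p(y')$. This is the dyadic decomposition used in quantile sketches (\citet{gilbert2002}). In both cases we clip the output to $[0,1]$, which cannot increase the error.

\begin{corollary}{\bf(One call suffices for a constant ratio)}
\label{cor:one}
Mass has regret ratio $16$ and runs in time $O(1)$. Its training map makes at most one call. Its estimator is deterministic and makes one call.
\end{corollary}

\begin{remark}
If $\sigma$ is replaced by the sign of a random affine function over $\F_2$, Mass uses $O(\log k)$ bit operations apart from its $O(1)$ operations on the oracle's values. It therefore meets Langford's time bound even when the labels are processed bit by bit.
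\end{remark}

\subsection{Compressing the labels (QuantileHash)}
\label{sec:compress}

When the number $K$ of labels is small, two calls give ratio $4$. The training map draws a uniform subset $U\subseteq[K]$ and emits the key $U$ with target $\ind(y\in U)$. The estimator draws a uniform $U$ and returns
\begin{equation}
\label{eq:subset}
B(U\cup\{y\})-B(U\setminus\{y\}).
\end{equation}
We call this reduction \textit{Subset} and verify its ratio in Lemma \ref{lem:subset}. It is a real-valued form of the two-server retrieval scheme of \citet{chor1998}. Its keys have $K$ bits, so it runs in constant time only if $K=O(\log k)$. We will therefore map the labels to a few \textit{buckets}.

The probability of a label factors as $AP$, where $A$ is the probability of its bucket and $P$ is its probability within the bucket. We can estimate $A$ by an \textit{inner reduction} on the buckets, and $P$ by Mass. To preserve the ratio of the inner reduction, we have to give it almost all of the training examples, which makes errors in $P$ cheap for the oracle. We limit their effect by replacing the product with
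\begin{equation}
\label{eq:phi}
\Phi(A,P):=A-\min\{A,\theta\}\,(1-P),
\end{equation}
where $\theta$ is small. This function is $\theta$-Lipschitz in $P$, and it equals $AP$ whenever $A\leq\theta$ or $P=1$. So we need every bucket either to be light or to hold a single label.

Random hashing alone cannot ensure this. It fails with positive probability, whereas the estimate must always be exact when $r=0$. We obtain the guarantee from the quantiles of $p$, which the oracle itself supplies. Fix an integer $a\geq2$, and set
\begin{equation}
\label{eq:parameters}
\tau:=2^{-a},\qquad \theta:=8\tau,\qquad n:=2^{\lceil\log_2\ell\rceil},\qquad M:=n^2/\tau^4.
\end{equation}
Let $\tilde p(y)$ and $\tilde F(y)$ be the outputs of Mass and Cumulative. We define the \textit{class} of $y$ by
\begin{equation}
\label{eq:class}
\kappa(y):=\Big(\ind\big(\tilde p(y)>4\tau\big),\ \min\big\{\lfloor\tilde F(y)/\tau\rfloor,\,1/\tau-1\big\}\Big).
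\end{equation}
The class takes two calls to compute and involves no coins, so training and estimation agree on it. Among labels whose two estimates are accurate, each class either is light or has one member. The remaining labels can land anywhere, but their total probability is bounded by a multiple of the oracle's regret. To make that multiple harmless, we split each class with a hash $h:[2^\ell]\to[M]$ from (\ref{eq:hash}). The bucket of $y$ is $b_h(y):=(\kappa(y),h(y))$, and there are $2M/\tau$ buckets.

Algorithm \ref{alg:compress} combines these parts. To run a component \textit{under tag $t$} means to attach $t$ to every key that it emits or calls. The values $\tilde p$ and $\tilde F$ in (\ref{eq:class}) are read under tags $1$ and $2$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Input:} the parameters (\ref{eq:parameters}) and an inner reduction for $2M/\tau$ labels
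\STATE \textbf{Training on label $y$:} draw $h$, and take one of four branches
\STATE \quad With probability $\tau$, train Mass on $y$ under tag $1$
\STATE \quad With probability $\tau$, train Cumulative on $y$ under tag $2$
\STATE \quad With probability $\tau$, train Mass on $y$ under tag $(3,h,b_h(y))$
\STATE \quad With probability $1-3\tau$, train the inner reduction on $b_h(y)$ under tag $(4,h)$
\STATE \textbf{Estimation at label $y$:} draw $h$, and compute $b_h(y)$ from (\ref{eq:class})
\STATE \quad Let $\hat P$ be the estimate of Mass at $y$ under tag $(3,h,b_h(y))$
\STATE \quad Let $\hat A$ be the estimate of the inner reduction at $b_h(y)$ under tag $(4,h)$
\STATE \quad Return $\hat p(y)=\Phi(\hat A,\hat P)$
\end{algorithmic}
\caption{QuantileHash}
\label{alg:compress}
\end{algorithm}

\begin{theorem}{\bf(Regret bound for QuantileHash)}
\label{thm:compress}
Let $a\geq2$, $\tau=2^{-a}$, and $\ell'=5a+2\lceil\log_2\ell\rceil+1$. If the inner reduction for $2^{\ell'}$ labels has regret ratio $C$, then QuantileHash for $2^\ell$ labels has regret ratio
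\begin{equation*}
\frac{C}{1-3\tau}+1056\,\tau.
\end{equation*}
\end{theorem}

The proof is given in Appendix \ref{app:compress}.

\subsection{Regret bound in constant time and its optimality}

One application of Theorem \ref{thm:compress} leaves polylogarithmically many labels, and a second leaves few enough for Subset. This gives our first main result. The parameters are worked out in Appendix \ref{app:main}.

\begin{corollary}{\bf(Constant time with ratio $4+o(1)$)}
\label{cor:main}
For every $k\geq2$, there is a six-stage reduction such that, for every $D$ and $B$,
\begin{equation*}
\reg(D,R^{-1})\leq\Big(4+O\big((\log k)^{-1/6}\big)\Big)\reg(D',B).
\end{equation*}
Its training map makes at most five calls and emits one example, and its estimator makes eight calls. Both run in worst-case time $O(1)$, and all keys have $O(\log k)$ bits.
\end{corollary}

\begin{remark}
The lower order term decays slowly, and we have not optimized its constant. For moderate $k$, the ratio $16$ of Corollary \ref{cor:one} is the better guarantee.
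\end{remark}

The next theorem rules out three improvements: a smaller leading constant, deterministic training, and control of the unweighted error over all labels (the Brier score). It is proved in Appendix \ref{app:lower}.

\begin{theorem}{\bf(Lower bounds for the ratio and the number of calls)}
\label{thm:lower}
Consider any staged reduction for $k$ labels. Let $C\geq1$ and $Q:=\lceil3\sqrt C\rceil$.
\begin{enumerate}
\item If it has regret ratio $C$, then $C\geq4(1-1/k)^2$.
\item Suppose that it has regret ratio $C$, and that its training map is deterministic and calls or emits at most $s$ distinct keys on each input. Then $Q^s\geq k$.
\item Suppose that $\sum_{y\in[k]}\E(\hat p(y)-p(y))^2\leq Cr$ for all $p$ and $B$, and that its estimator makes at most $t$ calls. Then $Q^t\geq2(k-1)/(9C)$.
\end{enumerate}
In particular, for constant $C$ the last two parts give $s=\Omega(\log k)$ and $t=\Omega(\log k)$.
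\end{theorem}

\section{An oblivious reduction}

The reduction of Corollary \ref{cor:main} gives up two features of PECOC. Its regression problems have to be learned in order, and its guarantee is an average over $y\sim p$. We now recover both features, at a cost in running time, while keeping the number of calls constant and the ratio asymptotically optimal.

\subsection{Choice of output code}

Subset works because the indicator of a label is the difference of two almost uniform codewords. We want a similar identity for a much smaller code. We follow the matching vector approach to local decoding of \citet{yekhanin2008} and \citet{efremenko2012}, the latter of which rests on the set systems of \citet{grolmusz2000}. For our purpose the decoding identity has to hold over the reals, and the size of its coefficients determines the regret ratio.

Identify the labels with points of $\{0,1\}^\ell$. Let $2^b$ be the smallest power of two greater than $\sqrt\ell$, and let $q$ be the smallest odd prime greater than $\sqrt\ell$. By Bertrand's postulate, $d:=\max\{2^b,q\}$ is $O(\sqrt\ell)$. Let $\mathcal P_2$ and $\mathcal P_q$ be the spaces of multilinear polynomials of degree at most $d$ in $\ell$ variables over $\F_2$ and $\F_q$. The following is the construction of \citet{barrington1994}, whose short proof we include in Appendix \ref{app:modular}.

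\begin{lemma}
\label{lem:bbr}
For every label $y$, there are $f_y\in\mathcal P_2$ and $f'_y\in\mathcal P_q$ that take values in $\{0,1\}$ on $\{0,1\}^\ell$ and whose only common zero there is $y$. They can be computed in time $(\ell+1)^{O(d)}$.
\end{lemma}

A key is a pair $c=(g,g')\in\mathcal P_2\times\mathcal P_q$. Reading $g(y)$ and $g'(y)$ as integers in $[2]$ and $[q]$, we define its codeword by $\chi_c(y):=(-1)^{g(y)+g'(y)}$.

\subsection{ModularPECOC}

The estimator combines two cancellations. Adding the codewords for $g$ and $g+f_y$ removes the labels at which $f_y=1$. Subtracting the codeword for $g'+1$ from the one for $g'+f'_y$ removes the labels at which $f'_y=1$. Only $y$ survives both. Its coefficient is nonzero unless $g'(y)=q-1$, so the estimator avoids that value. The resulting procedure is Algorithm \ref{alg:modular}.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Training on label $y$:} emit a uniform key $c\in\mathcal P_2\times\mathcal P_q$ with target $\frac12(1+\chi_c(y))$
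\STATE \textbf{Estimation at label $y$:} draw $c=(g,g')$ uniformly subject to $g'(y)\neq q-1$
\STATE \quad Set $c_1=(g,\,g'+f'_y)$, $c_2=(g+f_y,\,g'+f'_y)$, $c_3=(g,\,g'+1)$, $c_4=(g+f_y,\,g'+1)$
\STATE \quad Return $\hat p(y)=\frac12\chi_c(y)\big(B(c_1)+B(c_2)-B(c_3)-B(c_4)\big)$
\end{algorithmic}
\caption{ModularPECOC}
\label{alg:modular}
\end{algorithm}

\subsection{Regret bound and comparison to the optimal reduction}

Our second main result is proved in Appendix \ref{app:modular}. In its time bound, drawing a uniform integer from a range of size at most $q$ counts as one step.

\begin{theorem}{\bf(Regret bound for ModularPECOC)}
\label{thm:modular}
ModularPECOC is oblivious, makes four calls, and runs in time $\exp(O(\sqrt{\log k}\,\log\log k))=k^{o(1)}$. For every $p$, every $B$, and every label $y$,
\begin{equation*}
\E\big(\hat p(y)-p(y)\big)^2\leq\frac{4q}{q-1}\,r=\Big(4+O\big((\log k)^{-1/2}\big)\Big)r.
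\end{equation*}
\end{theorem}

Table \ref{tab:compare} collects the bounds. ModularPECOC makes the fewest calls among the listed reductions with ratio $4+o(1)$, but its keys are long. We do not know whether an oblivious reduction can combine a constant ratio, a constant number of calls, and polylogarithmic time. Like every regret transform, these results compare two regrets. They do not bound the number of samples that a particular regressor needs in order to make its own regret small.

\begin{table}[h]
\caption{Reductions from conditional probability estimation to regression. Time is the larger of the training and estimation times per example.}
\label{tab:compare}
\centering
\begin{tabular}{lcccc}
\toprule
Reduction & Regret ratio & Calls per estimate & Time & Stages\\
\midrule
PECOC \cite{langford2005sensitive} & $4$ & $\Theta(k)$ & $\Omega(k)$ & 1\\
Probability tree \cite{beygelzimer2009cpt} & $\lceil\log_2k\rceil^2$ & $\lceil\log_2k\rceil$ & $O(\log k)$ & 1\\
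\midrule
Mass (Corollary \ref{cor:one}) & $16$ & 1 & $O(1)$ & 2\\
QuantileHash (Corollary \ref{cor:main}) & $4+o(1)$ & 8 & $O(1)$ & 6\\
ModularPECOC (Theorem \ref{thm:modular}) & $4+o(1)$ & 4 & $k^{o(1)}$ & 1\\
\bottomrule
\end{tabular}
\end{table}

\small
\normalsize

\newpage
\begin{appendices}

\section{Proof of Theorem \ref{thm:probe}}
\label{app:probe}

\begin{proof}
All targets lie in $[0,1]$. The $\probe$ keys form the first stage and the $\avg$ keys form the second. Their regrets are
\begin{equation*}
r_1:=\E_{i,\sigma}\big(B(\probe,i,\sigma)-m(\probe,i,\sigma)\big)^2,
\qquad
r_2:=\E_{y\sim p}\big(B(\avg,y)-m(\avg,y)\big)^2,
\end{equation*}
and $r=(r_1+r_2)/2$. Since $(i,\sigma)$ is independent of the label,
\begin{equation*}
2m(\probe,i,\sigma)-1=\sum_{y'}p(y')\,\sigma(u_i(y')).
\end{equation*}
For each $y$ with $p(y)>0$, the definition of the second target gives
\begin{equation*}
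2m(\avg,y)-1=\E_{i,\sigma}\big[\sigma(v_i(y))\,(2B(\probe,i,\sigma)-1)\big].
\end{equation*}
Subtracting (\ref{eq:sketch}) and using the Cauchy--Schwarz inequality, we get
\begin{equation*}
\Big|2m(\avg,y)-1-\frac{f(y)}n\Big|
\leq2\,\E_{i,\sigma}\big|B(\probe,i,\sigma)-m(\probe,i,\sigma)\big|\leq2\sqrt{r_1}.
\end{equation*}
The difference between $\hat f(y)/n$ and $2m(\avg,y)-1$ has norm $2\sqrt{r_2}$. By the triangle inequality,
\begin{equation*}
\|\hat f-f\|\leq2n(\sqrt{r_1}+\sqrt{r_2})\leq2n\sqrt{2(r_1+r_2)}=4n\sqrt r.\qedhere
\end{equation*}
\end{proof}

\section{Detailed discussion of QuantileHash}

\subsection{Proof of Theorem \ref{thm:compress}}
\label{app:compress}

Fix $p$ and $B$. We first record how a regret bound behaves under tags.

\begin{lemma}
\label{lem:tag}
Let $y\sim p$, let $h$ be an independent seed with finitely many values, and let a tag $t$ and a label $y^*$ be functions of $(h,y)$. Write $p_t$ for the law of $y^*$ given $t$. Take a reduction with regret ratio $C$ and run it on $y^*$ under tag $t$, with fresh coins. If $r^*$ is the regret of $B$ on the resulting training examples and $Z$ is the resulting estimate, then $\E(Z-p_t(y^*))^2\leq Cr^*$.
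\end{lemma}

\begin{proof}
Conditionally on $t$, the reduction runs with label distribution $p_t$ and oracle $B(t,\cdot)$. Let $r_t$ be the regret of this oracle. A tagged key determines its tag, so the mean target given the tagged key is the same with or without conditioning on $t$. Hence $r^*=\E\,r_t$. The regret ratio gives $\E[(Z-p_t(y^*))^2\mid t]\leq Cr_t$, and we average over $t$.
\end{proof}

Let $r_j$ be the regret conditional on branch $j$ of Algorithm \ref{alg:compress}. The branch is independent of the label, and different branches emit different keys. Therefore
\begin{equation}
\label{eq:mixture}
r=\tau(r_1+r_2)+\tau r_3+(1-3\tau)r_4.
\end{equation}
Call a label \textit{good} if $|\tilde p(y)-p(y)|\leq\tau$ and $|\tilde F(y)-F(y)|\leq\tau$, and \textit{bad} otherwise. This does not depend on any coins. Let $\beta$ be the total probability of the bad labels. Markov's inequality and Theorem \ref{thm:probe} give
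\begin{equation}
\label{eq:beta}
\beta\leq\frac{\|\tilde p-p\|^2+\|\tilde F-F\|^2}{\tau^2}\leq\frac{16n^2(r_1+r_2)}{\tau^2}.
\end{equation}

\begin{lemma}
\label{lem:class}
In every class, either there is at most one good label, or the good labels have total probability at most $\theta$.
\end{lemma}

\begin{proof}
Consider a class $(e,j)$. Its members have $\tilde F(y)\in[j\tau,(j+1)\tau]$, so its good members have $F(y)\in[(j-1)\tau,(j+2)\tau]$. This interval has length $3\tau$.

Suppose $e=1$. Then each good member has $p(y)>3\tau$. Two good members $y<y'$ would satisfy $F(y')-F(y)\geq p(y)>3\tau$, which is impossible.

Suppose $e=0$. Then each good member has $p(y)\leq5\tau$. If $y_-$ and $y_+$ are the smallest and largest good members, their total probability together with all good members between them is at most
\begin{equation*}
F(y_+)-F(y_-)+p(y_+)\leq3\tau+5\tau=\theta.\qedhere
\end{equation*}
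\end{proof}

For a label $y$ with $p(y)>0$ and a hash $h$, define
\begin{equation*}
A:=\sum_{y':\,b_h(y')=b_h(y)}p(y'),\qquad P:=\frac{p(y)}A,\qquad
\Delta:=\Phi(A,P)-p(y)=(A-\theta)_+(1-P),
\end{equation*}
where $u_+:=\max\{u,0\}$. Thus $\Delta$ is the error that would remain if $A$ and $P$ were known exactly.

\begin{lemma}
\label{lem:delta}
We have $\|\Delta\|^2\leq2\beta/M$.
\end{lemma}

\begin{proof}
Let $N:=A-p(y)=A(1-P)$ be the probability of the other labels in the bucket of $y$. Then
\begin{equation}
\label{eq:delta}
0\leq\Delta\leq\min\{N,(A-\theta)_+\}.
\end{equation}
Each $y'\neq y$ lies in this bucket with probability at most $1/M$ over $h$.

If $y$ is bad, we use $N\leq1$ to get $\E_h\Delta^2\leq\E_hN\leq1/M$. The bad labels have total probability $\beta$, so they contribute at most $\beta/M$ to $\|\Delta\|^2$.

If $y$ is good, let $N'$ be the probability of the bad labels in its bucket. They all differ from $y$, so $\E_hN'\leq\beta/M$. Apply Lemma \ref{lem:class} to the class of $y$. In its first case $N=N'$, and in its second case $A\leq\theta+N'$. Either way, (\ref{eq:delta}) gives $\Delta\leq N'\leq1$. Hence $\E_h\Delta^2\leq\beta/M$, and the good labels also contribute at most $\beta/M$.
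\end{proof}

We can now prove the theorem.

\begin{proof}
There are $2/\tau$ classes, so the number of buckets is $2M/\tau=2n^2/\tau^5=2^{\ell'}$, as required. With $B$ fixed, $b_h(y)$ is a function of $(h,y)$, and we can apply Lemma \ref{lem:tag} twice. For $t=(4,h)$ and $y^*=b_h(y)$, we have $p_t(y^*)=A$. For $t=(3,h,b_h(y))$ and $y^*=y$, we have $p_t(y^*)=P$. Consequently
\begin{equation}
\label{eq:parts}
\|\hat A-A\|\leq\sqrt{Cr_4},\qquad\|\hat P-P\|\leq4\sqrt{r_3}.
\end{equation}
Because $\hat P\in[0,1]$, the function $\Phi(\cdot,\hat P)$ is continuous and piecewise linear with slopes $\hat P$ and $1$, and so it is $1$-Lipschitz. The function $\Phi(A,\cdot)$ has slope $\min\{A,\theta\}\in[0,\theta]$. It follows that
\begin{equation*}
|\hat p(y)-p(y)|\leq|\hat A-A|+\theta\,|\hat P-P|+\Delta.
\end{equation*}
Lemma \ref{lem:delta}, inequality (\ref{eq:beta}), and $M=n^2/\tau^4$ give $\|\Delta\|^2\leq32\tau^2(r_1+r_2)$. Together with (\ref{eq:parts}) and $\theta=8\tau$, this yields
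\begin{equation*}
\|\hat p-p\|\leq\sqrt C\sqrt{r_4}+32\tau\sqrt{r_3}+\sqrt{32}\,\tau\sqrt{r_1+r_2}.
\end{equation*}
Finally, the Cauchy--Schwarz inequality with the weights in (\ref{eq:mixture}) gives
\begin{equation*}
\|\hat p-p\|^2\leq\Big(\frac C{1-3\tau}+\frac{1024\tau^2}\tau+\frac{32\tau^2}\tau\Big)r
=\Big(\frac C{1-3\tau}+1056\tau\Big)r.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\label{app:main}

\begin{lemma}
\label{lem:subset}
Subset is oblivious and has regret ratio $4$.
\end{lemma}

\begin{proof}
Its training map makes no calls, and $m(U)=\sum_{y'\in U}p(y')$. Put $e:=B-m$. The error of (\ref{eq:subset}) is $e(U\cup\{y\})-e(U\setminus\{y\})$. An equal mixture of the laws of $U\cup\{y\}$ and $U\setminus\{y\}$ is the uniform distribution. Hence, for each $y$,
\begin{equation*}
\E(\hat p(y)-p(y))^2\leq2\,\E\,e(U\cup\{y\})^2+2\,\E\,e(U\setminus\{y\})^2=4r.\qedhere
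\end{equation*}
\end{proof}

The corollary follows by nesting two copies of QuantileHash around Subset.

\begin{proof}
Both copies use $a:=\max\{2,\lceil(\log_2\ell)/6\rceil\}$, so that $\tau\leq1/4$ and $\tau=\Theta(\ell^{-1/6})$. The outer copy produces labels of
\begin{equation*}
\ell_1=5a+2\lceil\log_2\ell\rceil+1=O(1+\log\ell)
\end{equation*}
bits. The inner copy reduces these to
\begin{equation*}
K\leq8\ell_1^2/\tau^5=O\big(\ell^{5/6}(1+\log\ell)^2\big)=O(\ell)
\end{equation*}
labels, on which we run Subset. By Lemma \ref{lem:subset} and two applications of Theorem \ref{thm:compress}, the ratio is
\begin{equation*}
\frac{4}{(1-3\tau)^2}+\frac{1056\tau}{1-3\tau}+1056\tau=4+O(\ell^{-1/6}).
\end{equation*}

Next we count calls and stages. Suppose that an inner reduction makes at most $s$ calls in training and $t$ calls in estimation, and has $S$ stages. QuantileHash then makes at most $\max\{3,s+2\}$ calls in training and $t+3$ calls in estimation. The keys under tags $1$ and $2$ occupy two stages. Given the oracle on these keys, the classes are fixed, so the other two components can keep their own stages shifted by two. This gives $\max\{4,S+2\}$ stages. Starting from $(s,t,S)=(0,2,1)$ for Subset, we get $(3,5,4)$ and then $(5,8,6)$.

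Every key consists of a constant number of labels, indices, hash seeds and buckets, and at most one subset of $[K]$. Each of these has $O(\ell)$ bits and occupies $O(1)$ words. All random choices can be made exactly from $O(1)$ random words, because $n$ and $1/\tau$ are powers of two. The maps $u_i$ and $v_i$, the hashes (\ref{eq:hash}), and the formulas (\ref{eq:subset}), (\ref{eq:phi}) and (\ref{eq:class}) each take $O(1)$ operations, and each is evaluated $O(1)$ times.
\end{proof}

\subsection{Proof of lower bounds}
\label{app:lower}

We prove the three parts of Theorem \ref{thm:lower} in order. Write $\delta_y$ for the distribution concentrated on the label $y$.

\begin{proof}
For the first part, let $p$ be uniform on $[k]$, and construct an oracle $B$ with zero regret one stage at a time. With this oracle the estimator must return $1/k$ almost surely at every label. Now keep $B$ and change the label distribution to $\delta_y$. The estimator behaves as before, so its squared error is $(1-1/k)^2$. The law of $(c,z)$ given the label is also unchanged. Thus the new regret is
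\begin{equation*}
r_y=\E\big[(\E[z\mid c]-\E[z\mid c,y])^2\ \big|\ y\big],
\end{equation*}
where all expectations refer to the joint law of $(y,c,z)$ under the uniform distribution. Averaging over $y$ and using $z\in[0,1]$,
\begin{equation*}
\frac1k\sum_yr_y=\E\operatorname{Var}\big(\E[z\mid c,y]\ \big|\ c\big)\leq\E\operatorname{Var}(z\mid c)\leq\frac14.
\end{equation*}
Some label has $r_y\leq1/4$, which proves $C\geq4(1-1/k)^2$.

The other two parts use rounded oracles. Let $G:=\{(2j+1)/(2Q)\mid j\in[Q]\}$, so that every point of $[0,1]$ is within $1/(2Q)$ of $G$. For each label $y$, construct $B_y:\keys\to G$ one stage at a time under $\delta_y$. A key of positive probability receives a point of $G$ nearest to its mean target, and any other key receives an arbitrary point of $G$. Later stages do not affect earlier ones, so the regret of $B_y$ under $\delta_y$ is at most $1/(4Q^2)$.

For the second part, let $T_y$ be the set of keys that the training map calls or emits on input $y$ with oracle $B_y$. Let $\mathcal B_y$ be the set of oracles $\keys\to G$ that agree with $B_y$ on $T_y$. We claim that these sets are pairwise disjoint.

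Suppose that $B\in\mathcal B_y\cap\mathcal B_{y'}$ with $y\neq y'$. Since the training map is deterministic, it runs on $y$ exactly as it does with $B_y$, and on $y'$ exactly as it does with $B_{y'}$. Under any mixture of $\delta_y$ and $\delta_{y'}$, the mean target of an emitted key $c$ is therefore a convex combination of numbers within $1/(2Q)$ of $B(c)$. The regret is at most $1/(4Q^2)$ for every such mixture. Let $Z$ be the estimate at $y$ with oracle $B$. Its law does not depend on the mixture. The choices $\delta_y$ and $(\delta_y+\delta_{y'})/2$ give
\begin{equation*}
\E(Z-1)^2\leq\frac C{4Q^2},\qquad\frac12\,\E\Big(Z-\frac12\Big)^2\leq\frac C{4Q^2}.
\end{equation*}
The triangle inequality then yields $1/2\leq(1+\sqrt2)\sqrt C/(2Q)$, contradicting $Q\geq3\sqrt C$. This proves the claim. Each $\mathcal B_y$ contains at least a fraction $Q^{-s}$ of all oracles $\keys\to G$. As in Kraft's inequality, disjointness gives $kQ^{-s}\leq1$.

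For the third part, the assumed bound under $\delta_y$ and $B_y$ gives $\E(\hat p(y)-1)^2\leq C/(4Q^2)\leq1/36$. By Markov's inequality, $\hat p(y)\geq1/2$ with probability at least $8/9$ over the estimator's coins. Now let $B$ be uniform among all oracles $\keys\to G$. For each outcome of the coins, $B$ agrees with $B_y$ on the at most $t$ keys called in that run with probability at least $Q^{-t}$. When it does, the run with $B$ is identical. Hence, for every $y$,
\begin{equation*}
\E_B\,\E\,\hat p(y)^2\geq\frac14\cdot\frac89\,Q^{-t}=\frac29\,Q^{-t}.
\end{equation*}
Apply the assumed bound with $p=\delta_0$, and note that $r\leq1$ for every oracle. Summing over $y\neq0$ and averaging over $B$ gives $\frac29(k-1)Q^{-t}\leq C$.
\end{proof}

\section{Proof of Theorem \ref{thm:modular}}
\label{app:modular}

We first prove Lemma \ref{lem:bbr}.

\begin{proof}
Fix $y$. For $y'\in\{0,1\}^\ell$, let $w_i:=\ind(y'_i\neq y_i)$, which equals either $y'_i$ or $1-y'_i$, and let $W:=\sum_iw_i$. The binomial coefficient $\binom Wj$ is the $j$th elementary symmetric polynomial in the $w_i$. Define
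\begin{equation*}
f_y(y'):=1-\prod_{i=0}^{b-1}\Big(1-\binom W{2^i}\Big)\bmod2,
\qquad
f'_y(y'):=W^{q-1}\bmod q,
\end{equation*}
and make both polynomials multilinear using $(y'_i)^2=y'_i$. Their degrees are at most $2^b-1$ and $q-1$.

By Lucas' theorem, $\binom W{2^i}\bmod2$ is bit $i$ of $W$. So $f_y(y')$ is $0$ if $2^b$ divides $W$, and is $1$ otherwise. By Fermat's little theorem, $f'_y(y')$ is $0$ if $q$ divides $W$, and is $1$ otherwise. A common zero requires $2^bq$ to divide $W$. Since $0\leq W\leq\ell<2^bq$, this happens exactly when $y'=y$.

There are at most $(\ell+1)^d$ monomials of degree at most $d$. The elementary symmetric polynomials and the two products can therefore be expanded in time $(\ell+1)^{O(d)}$.
\end{proof}

Now we prove the theorem.

\begin{proof}
Training makes no calls, and its key is uniform and independent of the label. Hence
\begin{equation}
\label{eq:codeMean}
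2m(c)-1=\sum_{y'}p(y')\chi_c(y').
\end{equation}
For $u\in\F_q$, put $\psi(u):=(-1)^u$, reading $u$ as an integer in $[q]$. For every label $y'$, the four codewords satisfy
\begin{equation*}
(\chi_{c_1}+\chi_{c_2}-\chi_{c_3}-\chi_{c_4})(y')
=(-1)^{g(y')}\big(1+(-1)^{f_y(y')}\big)\big(\psi(g'(y')+f'_y(y'))-\psi(g'(y')+1)\big).
\end{equation*}
If $y'\neq y$, then $f_y(y')=1$ or $f'_y(y')=1$ by Lemma \ref{lem:bbr}, and the product vanishes. If $y'=y$, both polynomials vanish. As $g'(y)\neq q-1$, we also have $\psi(g'(y)+1)=-\psi(g'(y))$, and the product equals $4\chi_c(y)$. With (\ref{eq:codeMean}), this shows that for every outcome of the estimator's coins,
\begin{equation*}
m(c_1)+m(c_2)-m(c_3)-m(c_4)=2\chi_c(y)\,p(y).
\end{equation*}
Writing $e:=B-m$, we obtain
\begin{equation*}
(\hat p(y)-p(y))^2=\frac14\big(e(c_1)+e(c_2)-e(c_3)-e(c_4)\big)^2\leq\sum_{j=1}^4e(c_j)^2.
\end{equation*}
For a uniform key, $g'(y)$ is uniform in $\F_q$ because the constant coefficient is. The estimator thus conditions on an event of probability $(q-1)/q$, and the law of $c$ has density at most $q/(q-1)$ with respect to the uniform distribution. Each $c_j$ is a translate of $c$ by an element that depends only on $y$, so it obeys the same density bound. Therefore $\E\,e(c_j)^2\leq\frac q{q-1}r$. Summing over $j$ and using $q>\sqrt\ell$ proves the regret bound.

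To sample $c$, draw all coefficients other than the constant coefficient of $g'$ uniformly, and then draw that coefficient from its $q-1$ permitted values. Sampling, evaluating and adding the polynomials takes time $(\ell+1)^{O(d)}$, as does computing $f_y$ and $f'_y$. Since $d=O(\sqrt\ell)$, this is the stated running time.
\end{proof}

\end{appendices}

\end{document}
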